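# The Correlations of Social Priors Form the Forest Polytope

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social prior ties together the weights of friends, so that data on one user is informative about others. We ask which correlation structures such a prior can express on a given network, and which of them remain when every user must have the same prior variance. We answer both questions exactly. Give each link a *load*, equal to its precision times the variance of the difference across it. The loads identify the correlation matrices of social priors, homeomorphically, with the forest polytope of the network minus its upper faces. Priors with equal variances correspond to the points at which every user carries load at most two, that is, to fractional path covers. The proof rests on a new inequality for inverse M-matrices. As consequences, we determine the largest share of variance that all users can have in common, and the best asymptotic speed-up in learning. Both are governed by path covers of the network, and not by its maximum degree.

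**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Multivariate Statistics

**Keywords:** Social Prior, Forest Polytope, M-matrix, Path Cover

## 1. INTRODUCTION

A model with one weight per user sees very little data per weight. If friends behave alike, the prior can compensate by pulling their weights together. Chakrabarti and Herbrich [4] study the following model, called SocialPrior, on a friendship graph $G=(V,E)$:

$$p(\boldsymbol w)\propto\prod_{i\in V}\mathcal N(w_i;0,\phi_i^2)\prod_{ij\in E}\mathcal N(w_i-w_j;0,\sigma_{ij}^2).\tag{1}$$

Links also shrink variances, so a well-connected user may appear to be known before any data has arrived. A natural remedy, adopted in [4], is to tune the parameters until every weight has variance 1. We call such a prior *calibrated*.

Calibration has a price. For a user whose $\Delta$ friends have no other connections, a common link variance must satisfy

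$$\sigma^2\ \ge\ \frac{\Delta(\Delta-2)}{\Delta-1}.\tag{2}$$

In [4] this restriction is asserted for every graph of maximum degree $\Delta$. Paths escape it, and indeed the Gaussian model works well there on binned features.

This suggests a more basic question. *Given a network, what is the set of all its calibrated social priors, and how much can users share under the best of them?* Calibration imposes one nonlinear equation per user, each involving the inverse of the whole precision matrix. We show that in the right coordinates the solution set is nevertheless a polytope. Paths turn out to be the general case: on any network, a calibrated prior is a fractional cover by paths.

We obtain four results.

(1) The correlation matrices of all social priors on $G$, calibrated or not, are parametrized by the forest polytope of $G$. The parametrization extends continuously to the boundary, where it records which users have become perfectly correlated (Theorem 1). For the complete graph, this describes every correlation matrix whose inverse is an M-matrix.

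(2) Calibration amounts to one linear inequality per user (Corollary 1). The largest share of variance common to all users is then exactly the reciprocal of the fractional path cover number (Theorem 2).

(3) With $n$ users and Gaussian observations, the best asymptotic speed-up from a calibrated prior is exactly $n/\kappa(G)$. Here $\kappa(G)$ is the least number of groups into which the users can be split so that each group has a fractional Hamiltonian path (Theorem 3).

(4) Condition (2) is *sufficient* on every graph. It is necessary only when some user of maximum degree lies on no cycle (Theorem 4). This corrects Corollary 3 of [4].

Section 2 reviews earlier work, and Section 3 motivates our coordinates with two small networks. Section 4 proves the parametrization. Section 5 draws the consequences for learning, Section 6 evaluates them on several families of graphs, and Section 7 concludes.

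## 2. RELATED WORK

Two lines of work are relevant: (a) Gaussian fields with controlled variances, and (b) polytopes of electrical networks.

**Gaussian Fields with Controlled Variances.** Unequal variances are a long-recognized defect of conditional autoregressions [3]. They can be removed numerically by covariance selection [6], or treated by rescaling the weights [12, 13]. Neither method says when the result still has the form (1). Gaussian models with M-matrix precisions have been studied mainly for estimation [10, 14].

The closest work here is by Csikvári and Szegedy [5], who study unit-variance fields with the same correlation on every edge. They show that the precision is an M-matrix when this correlation is at most $1/(\Delta-1)$. In our terms, they also prove that the total load is at most $n-1$, along with a weaker bound for subsets (their Lemma 6.2 and Remark 6.3). Our Lemma 2 combines that argument with their use of Schur complements (their Theorem 7.2), and Theorem 4 uses the latter again. Our main contribution is the converse. The forest inequalities are the *only* constraints on the loads, and the loads determine the field.

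**Polytopes of Electrical Networks.** In a network with conductances $c_e$ and effective resistances $R_e$, the products $c_eR_e$ are the edge probabilities of a random spanning tree [11]. By the theory of log-linear models, they fill the relative interior of the spanning tree polytope [1, 7]. Devriendt [7] uses this to characterize graphs with nonnegative resistance curvature by random spanning trees of expected degree at most two. Later papers treat the recognition of these graphs [9] and their relation to fractional Hamiltonicity [15].

That theory concerns the singular Laplacian. It appears here as the limit of infinitely strong links, which occupies one face of our polytope (Section 4.3). We borrow its plan of exhibiting the coordinates as the gradient of a convex function. However, its source of convexity, the matrix-tree theorem, requires diagonal dominance, and the inverse of a correlation matrix need not have this property. Lemma 3 supplies the missing argument. To our knowledge, neither that lemma nor the parametrization has appeared before.

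## 3. EXPLORATORY ANALYSIS

We first compare two networks in which every weight has variance 1 and every pair of friends has correlation $\rho$.

On a star with $\Delta$ leaves, inverting the covariance gives

$$\frac1{\sigma^2}=\frac{\rho}{1-\rho^2},\qquad \frac1{\phi_{\rm hub}^2}=1-\frac{\Delta\rho}{1+\rho}.$$

The second quantity must be nonnegative. Hence $\rho\le1/(\Delta-1)$, which is Eq. 2.

On a clique with $n=\Delta+1$ users, we get instead

$$\frac1{\sigma^2}=\frac{\rho}{(1-\rho)(1+\Delta\rho)},\qquad \frac1{\phi^2}=\frac1{1+\Delta\rho}.$$

Now every $\rho<1$ is allowed. For $\Delta=3$ and $\rho=0.9$ we have $\sigma^2\approx0.41$, although Eq. 2 asks for $1.5$. The derivation in [4] passes to a star subgraph, and the gap is that the variances need not remain equal when edges are deleted.

The two cases look alike once we compute $\operatorname{Var}(w_i-w_j)/\sigma^2$. This is $2\rho/(1+\rho)$ on the star and $2\rho/(1+\Delta\rho)$ on the clique. In both, $1/\phi_i^2$ equals one minus half the sum of this quantity over the links of $i$. We therefore take it as our coordinate.

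## 4. THE LOAD PARAMETRIZATION

Let $G$ be a finite simple graph with $n$ vertices. For $S\subseteq V$, let $E(S)$ be the edges inside $S$, and $\delta(S)$ those with exactly one end in $S$. For $x\in\mathbb R^E$, write $x(F)=\sum_{e\in F}x_e$.

The precision matrix of Eq. 1 is $L_c+\operatorname{diag}(d)$, where $d_i=1/\phi_i^2$ and $L_c$ is the Laplacian with edge weights $c_{ij}=1/\sigma_{ij}^2$. We allow any $c\ge0$ and $d\ge0$ for which this matrix is positive definite.

Let $\mathcal C(G)$ be the set of positive definite correlation matrices $\Sigma=(\rho_{ij})$ whose inverse has the form

$$Q=\Sigma^{-1}=L_c+\operatorname{diag}(d),\qquad c\in\mathbb R^E_{\ge0},\quad d\in\mathbb R^V.$$

Here $d=Q\mathbf 1$ may have negative entries. We call $c$ the *couplings* of $\Sigma$, and set $c_{ij}=0$ for non-edges. The *load* of an edge is

$$x_{ij}=2c_{ij}(1-\rho_{ij}).$$

The *forest polytope* is the convex hull of the indicator vectors of the forests of $G$. By Edmonds [8], it equals

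$$P(G)=\{x\in\mathbb R^E_{\ge0}:\ x(E(S))\le|S|-1\ \text{ for all nonempty }S\subseteq V\}.$$

Let $P^\circ(G)$ be the subset in which the inequality is strict whenever $|S|\ge2$. Zero coordinates are still allowed. A nonempty set $S$ is *tight* for $x$ if $x(E(S))=|S|-1$, and the maximal tight sets are the *blocks* of $x$.

**THEOREM 1.** *The set $\mathcal C(G)$ consists exactly of the correlation matrices of social priors on $G$. The map from $\Sigma$ to its loads is a homeomorphism of $\mathcal C(G)$ onto $P^\circ(G)$. Its inverse extends to a continuous map $x\mapsto\Sigma(x)$ on all of $P(G)$. We have $\Sigma(x)_{ij}=1$ exactly when $i$ and $j$ lie in the same block of $x$, and the rank of $\Sigma(x)$ is the number of blocks.*

We use one standard fact about M-matrices [2]. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. An entry of that inverse is positive exactly when its two indices are connected in the graph of nonzero entries of the matrix.

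In particular, let $S\subseteq V$ and $T=V\setminus S$. By the Schur complement formula, the submatrix $\Sigma_{SS}$ has couplings

$$c^S_{ij}=c_{ij}+\sum_{k,l\in T}c_{ik}\,\big[(Q_{TT})^{-1}\big]_{kl}\,c_{lj}\ \ge\ c_{ij}.\tag{3}$$

Thus $\Sigma_{SS}$ belongs to $\mathcal C(K_S)$, where $K_S$ is the complete graph on $S$.

### 4.1 Constraints on the Loads

**LEMMA 1.** *The set $\mathcal C(G)$ consists exactly of the correlation matrices of social priors on $G$. For each $c\ge0$, exactly one $\Sigma\in\mathcal C(G)$ has couplings $c$, and it depends smoothly on $c$.*

PROOF. Rescaling the weights preserves the signs of the precision matrix, so the correlation matrix of a social prior lies in $\mathcal C(G)$. Conversely, given $\Sigma\in\mathcal C(G)$, put $u=\Sigma\mathbf 1>0$ and $U=\operatorname{diag}(u)$. The matrix $UQU$ has row sums $u_i>0$. It is therefore the precision of a social prior, whose correlation matrix is $\Sigma$.

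The second claim is a case of covariance selection [6]. Consider

$$g(c,d)=\log\det\big(L_c+\operatorname{diag}(d)\big)-\sum_i d_i\tag{4}$$

on the set of $d$ for which the matrix $Q=L_c+\operatorname{diag}(d)$ is positive definite. Up to a constant, this is $\log\det Q-\operatorname{tr}Q$. Hence it has a negative definite Hessian in $d$, and tends to $-\infty$ at the boundary and at infinity. It has a unique critical point, and the critical point equations are $(Q^{-1})_{ii}=1$. The implicit function theorem gives smoothness. □

**LEMMA 2.** *The loads of any $\Sigma\in\mathcal C(G)$ lie in $P^\circ(G)$, and*

$$d_i=1-\tfrac12\,x(\delta(i)),\qquad \mathbf 1^\top Q\mathbf 1=n-x(E).\tag{5}$$

PROOF. The equation $(Q\Sigma)_{ii}=1$ reads $d_i+\sum_jc_{ij}(1-\rho_{ij})=1$. This is the first identity, and summing over $i$ gives the second.

By Cauchy–Schwarz, $(\mathbf 1^\top Q\mathbf 1)(\mathbf 1^\top\Sigma\mathbf 1)\ge n^2$. If $n\ge2$, then $\mathbf 1^\top\Sigma\mathbf 1<n^2$, and so $x(E)<n-1$. Now apply this to $\Sigma_{SS}$ with $|S|\ge2$. By Eq. 3, its loads are at least those of $\Sigma$, which gives $x(E(S))<|S|-1$. □

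### 4.2 The Loads Determine the Correlations

The following inequality is the main step. It bounds from below the Fisher information of any perturbation that keeps the variances fixed.

**LEMMA 3.** *Let $\Sigma\in\mathcal C(G)$, and let $H\ne0$ be a symmetric matrix with zero diagonal. Then*

$$\operatorname{tr}(QHQH)\ >\ \sum_{ij\in E}\frac{2c_{ij}H_{ij}^2}{1-\rho_{ij}}.$$

PROOF. We may take $G$ to be complete. Let $\mathcal E(\Sigma,H)$ be the left side minus the right side. We use induction on $n$, the case $n=1$ being vacuous.

*Step 1: eliminating a user.* Since $\sum_id_i=\mathbf 1^\top Q\mathbf 1>0$, some vertex $v$ has $d_v>0$. Put it last, and write

$$\Sigma=\begin{pmatrix}A&r\\ r^\top&1\end{pmatrix},\qquad H=\begin{pmatrix}K&h\\ h^\top&0\end{pmatrix}.$$

For the rest of the proof, $i$ and $j$ range over $V\setminus\{v\}$, and double sums are over ordered pairs. Set

$$s=1/Q_{vv},\qquad b_i=s\,c_{iv}\ge0,\qquad \beta=\sum_ib_i=1-s\,d_v.$$

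By the choice of $v$, we have $0\le\beta<1$. Block inversion gives

$$r=Ab,\qquad s=1-b^\top r,\qquad Q=\begin{pmatrix}A^{-1}&0\\0&0\end{pmatrix}+\frac1s\begin{pmatrix}-b\\1\end{pmatrix}\begin{pmatrix}-b\\1\end{pmatrix}^{\!\top}.$$

In particular, $A$ has the nonnegative couplings $c_{ij}+b_ib_j/s$. With $z=h-Kb$ and $m=b^\top Kb+2b^\top z$, the formula for $Q$ yields

$$\operatorname{tr}(QHQH)=\operatorname{tr}(A^{-1}KA^{-1}K)+\frac2s\,z^\top A^{-1}z+\frac{m^2}{s^2}.$$

Therefore $\mathcal E(\Sigma,H)=\mathcal E(A,K)+\frac2s(X-Y)$, where

$$X=z^\top A^{-1}z+\frac{m^2}{2s}+\frac12\sum_{i\ne j}\frac{b_ib_jK_{ij}^2}{1-\rho_{ij}},\qquad Y=\sum_i\frac{b_ih_i^2}{1-r_i}.$$

*Step 2: completing squares.* Put

$$a_i=\frac{h_i}{1-r_i},\qquad \alpha=\sum_ib_ia_i,\qquad y_i=b_i(a_i-\alpha).$$

Then $Y=\sum_ib_ia_ih_i=\sum_ib_ia_i^2(1-r_i)$. We bound the terms of $X$ by

$$\begin{aligned}
z^\top A^{-1}z&\ \ge\ 2y^\top z-y^\top Ay,\\
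\frac{m^2}{2s}&\ \ge\ \alpha m-\frac{\alpha^2s}2,\\
\frac{K_{ij}^2}{1-\rho_{ij}}&\ \ge\ 2(a_i+a_j-\alpha)K_{ij}-(1-\rho_{ij})(a_i+a_j-\alpha)^2.
\end{aligned}$$

The right side of the last line vanishes for $i=j$, so we may sum it over all pairs. This gives $X\ge X_1-X_2$, where $X_1$ collects the first term on the right of each line, and $X_2$ the second.

For $X_1$, the definitions of $z$ and $m$ give

$$X_1=2\sum_ib_ia_i\big(z_i+(Kb)_i\big)+\alpha\big(m-2b^\top z-b^\top Kb\big)=2Y.$$

For $X_2$, we have

$$X_2=\frac{\alpha^2s}2+\sum_{i,j}b_ib_j\Big[\rho_{ij}(a_i-\alpha)(a_j-\alpha)+\tfrac12(1-\rho_{ij})(a_i+a_j-\alpha)^2\Big].$$

Substitute the identity

$$\tfrac12(a_i+a_j-\alpha)^2=(a_i-\alpha)(a_j-\alpha)+\tfrac12(a_i^2+a_j^2-\alpha^2),$$

and use $\sum_jb_j(1-\rho_{ij})=\beta-r_i$ and $\sum_{i,j}b_ib_j(1-\rho_{ij})=\beta^2-1+s$. The result is

$$X_2=\alpha^2(1-\beta)^2+\sum_ib_ia_i^2(\beta-r_i)+\tfrac12\alpha^2(1-\beta^2).$$

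Hence

$$X-Y\ \ge\ Y-X_2=(1-\beta)\Big[\sum_ib_ia_i^2-\frac{3-\beta}2\,\alpha^2\Big].$$

By Cauchy–Schwarz, $\alpha^2\le\beta\sum_ib_ia_i^2$. Since $\beta<1$, we conclude that

$$X-Y\ \ge\ \tfrac12(1-\beta)^2(2-\beta)\sum_ib_ia_i^2\ \ge\ 0.\tag{6}$$

*Step 3: strictness.* If $K\ne0$, then $\mathcal E(A,K)>0$ by induction, and we are done. If $K=0$, then $\mathcal E(A,K)=0$ and $z=h\ne0$, so $X>0$. Either $Y=0$, or $\sum_ib_ia_i^2>0$ and Eq. 6 applies. In both cases $X>Y$. □

INTUITION. The conditional mean of $w_v$ given the other weights is $\sum_ib_iw_i$. A user with $d_v>0$ shrinks the average of her friends toward zero, and can be removed without harming the inequality. Other users may amplify that average, but at every stage at least one user shrinks it.

Now let all couplings be positive, and write $c_e=e^{t_e}$. Let $x(t)$ be the loads of the matrix given by Lemma 1, and put $F(t)=\max_dg(c,d)$, with $g$ as in Eq. 4.

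**LEMMA 4.** *We have $\nabla F(t)=x(t)$ and $0\prec\nabla^2F(t)\preceq\operatorname{diag}(x(t))$.*

PROOF. At the maximizer, the derivative of $g$ in $d$ vanishes. Hence $\partial F/\partial t_{ij}=c_{ij}(2-2\rho_{ij})=x_{ij}$.

Move $t$ in a direction $\eta\ne0$, and denote derivatives by dots. The matrix $H=\dot\Sigma$ has zero diagonal. Also $\dot Q=-QHQ$, and $\dot Q_{ij}=-c_{ij}\eta_{ij}$ on edges, so $H\neq 0$. It follows that

$$J:=\operatorname{tr}(QHQH)=-\operatorname{tr}(\dot QH)=\sum_e2c_e\eta_eH_e,\qquad J>0.$$

Since $\dot x_e=x_e\eta_e-2c_eH_e$, we get

$$\eta^\top\nabla^2F\,\eta=\sum_ex_e\eta_e^2-J.$$

This proves the upper bound. By Cauchy–Schwarz and Lemma 3,

$$J^2\le\Big(\sum_ex_e\eta_e^2\Big)\Big(\sum_e\frac{2c_eH_e^2}{1-\rho_e}\Big)<\Big(\sum_ex_e\eta_e^2\Big)J.$$

Dividing by $J$ proves the lower bound. □

### 4.3 Every Load Vector Occurs

It remains to understand what happens when couplings diverge.

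**LEMMA 5.** *Let $\Sigma^k\in\mathcal C(G)$ have loads $x^k$, and suppose that $\Sigma^k\to\Sigma^*$ and $x^k\to x$. Then the classes of the equivalence relation $\Sigma^*_{ij}=1$ are the blocks of $x$. Let $\bar G$ be the simple graph obtained by contracting each class, and let $\bar\Sigma$ be the submatrix of $\Sigma^*$ with one index from each class. Then $\bar\Sigma\in\mathcal C(\bar G)$, and its load between two classes is the sum of $x$ over the edges joining them.*

PROOF. The limit $\Sigma^*$ is a Gram matrix of unit vectors. Hence the relation is an equivalence, and equivalent indices have equal rows.

By Eq. 5, each $d_i^k$ converges. On an edge between different classes, the coupling $c_e^k=x_e^k/(2-2\rho_e^k)$ converges too. Let $\bar d_A$ be the sum of the limits $d_i$ over a class $A$, and let $\bar c_{AB}$ be the sum of the limits $c_e$ between classes $A$ and $B$.

Fix classes $A$ and $B$, possibly equal, and a vertex $l\in B$. Sum the equations $(Q^k\Sigma^k)_{il}=\mathbb 1[i=l]$ over $i\in A$. The edges inside $A$ cancel, leaving

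$$\sum_{i\in A}d_i^k\rho^k_{il}+\sum_{i\in A,\ j\notin A}c_{ij}^k(\rho^k_{il}-\rho^k_{jl})=\mathbb 1[A=B].$$

In the limit, this says that $(L_{\bar c}+\operatorname{diag}(\bar d))\,\bar\Sigma=I$. So $\bar\Sigma$ is positive definite and lies in $\mathcal C(\bar G)$. Its loads $2\bar c_{AB}(1-\bar\Sigma_{AB})$ are the stated sums.

We now compute $\bar d_A$ in two ways, by applying Eq. 5 to $\bar\Sigma$ and by summing it over $A$:

$$1-\tfrac12x(\delta(A))=\bar d_A=|A|-x(E(A))-\tfrac12x(\delta(A)).$$

Thus every class is tight.

Finally, suppose that $S$ meets $q\ge2$ classes. By Lemma 2, we have $x\in P(G)$, so the edges of $E(S)$ within classes have total load at most $|S|-q$. By Lemma 2 for $\bar\Sigma$, those between classes have total load less than $q-1$. Hence $S$ is not tight, and the classes are the maximal tight sets. □

PROOF OF THEOREM 1. The first statement is in Lemma 1.

We next show that the load map is a bijection onto $P^\circ(G)$. A load vanishes exactly when its coupling does. After deleting such edges, it suffices to show that $t\mapsto x(t)$ is a bijection from $\mathbb R^E$ onto the convex set $\Omega=\{x\in P^\circ(G):x>0\}$.

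By Lemma 4, this map is the gradient of a strictly convex function, so it is injective. Its Jacobian is nonsingular, so its image is open. The image lies in $\Omega$ by Lemma 2.

The image is also closed in $\Omega$. Indeed, let $x(t^k)\to x\in\Omega$, and pass to a subsequence along which the correlation matrices converge. The blocks of $x$ are singletons. By Lemma 5, the limit lies in $\mathcal C(G)$ and has loads $x$. Since $\Omega$ is connected, the image is all of $\Omega$.

Now take any $x\in P(G)$ and any sequence $x^k\in P^\circ(G)$ converging to it; one such sequence is $(1-1/k)x$. By Lemma 5, every limit point of $\Sigma(x^k)$ has the blocks of $x$ as its classes, and $x$ determines the loads of its submatrix $\bar\Sigma$. By injectivity on $\bar G$, it also determines $\bar\Sigma$, and hence the limit point.

Correlation matrices form a compact set, so $\Sigma(x^k)$ converges to a limit that depends only on $x$. The inverse map is therefore continuous, and extends continuously to $P(G)$. The claims about blocks and rank follow from Lemma 5, because $\bar\Sigma$ is nonsingular. □

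At a vertex of $P(G)$, which is a forest, users in the same tree have identical weights and different trees are independent. Thus $\Sigma(x)$ interpolates between the connectivity matrices of forests.

The electrical picture of [7] arises as a limit. Let $G$ be connected, fix $c>0$, and use the couplings $\lambda c$ with $\lambda\to\infty$. Loads are less than 1, so all correlations tend to 1. With $\boldsymbol e_i$ the standard basis vectors, $f=\Sigma(\boldsymbol e_i-\boldsymbol e_j)$ therefore tends to $0$. Since $d$ stays bounded by Eq. 5, we get $\lambda L_cf\to \boldsymbol e_i-\boldsymbol e_j$. Hence $x_{ij}=\lambda c_{ij}(f_i-f_j)\to c_{ij}R_{ij}$, and $d_i$ tends to the resistance curvature $1-\frac12\sum_jc_{ij}R_{ij}$.

### 4.4 Calibrated Priors

Define the polytope of *fractional path covers* by

$$P_2(G)=\{x\in P(G):\ x(\delta(i))\le2\text{ for all }i\}.$$

Its integer points are the covers of $V$ by vertex-disjoint paths, where a single vertex counts as a path.

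**COROLLARY 1.** *The loads give a homeomorphism from the calibrated social priors on $G$ onto $P_2(G)\cap P^\circ(G)$, under which $1/\phi_i^2=1-\frac12x(\delta(i))$. The closure of the set of their covariance matrices is $\{\Sigma(x):x\in P_2(G)\}$.*

PROOF. The calibrated priors are the members of $\mathcal C(G)$ with $d\ge0$. Apply Eq. 5 and Theorem 1. For the closure, note that $P_2(G)$ is compact, and that $(1-\epsilon)x\in P_2(G)\cap P^\circ(G)$ for every $x\in P_2(G)$ and $0<\epsilon<1$. □

Each user thus has a budget of two units of load, to be divided among any number of friends. A small load need not mean a small correlation, as the clique of Section 3 shows.

### 4.5 Implementation Details

To build a prior with target loads $x^*\in P^\circ(G)$, first delete the edges with $x_e^*=0$. Then, from any starting point, repeat

$$t\leftarrow t+x^*-x(t),$$

computing $x(t)$ from the concave maximization of Eq. 4. This is gradient descent with unit step on the strictly convex function $F(t)-t^\top x^*$. Its gradient is 1-Lipschitz by Lemmas 2 and 4, and it has a minimizer by Theorem 1. Hence the iteration converges to the logarithms of the required couplings.

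## 5. APPLICATIONS TO LEARNING

Let $p(G)$ be the least number of vertex-disjoint paths that cover $V$. Its linear programming relaxation is

$$p_f(G)=n-\max\{x(E):x\in P_2(G)\}\ \ge\ 1.$$

We say that $G$ has a *fractional Hamiltonian path* if $p_f(G)=1$. Let $\kappa(G)$ be the least number of parts in a partition of $V$ in which each part induces a graph with a fractional Hamiltonian path.

Equivalently, $\kappa(G)$ is the least number of blocks of a point of $P_2(G)$. In one direction, restricting a point to one of its blocks gives a fractional Hamiltonian path there. In the other, take such a path on each of $\kappa(G)$ parts, and put load zero between parts. This gives a point of $P_2(G)$ for which every part is tight and $x(E)=n-\kappa(G)$. In particular,

$$p_f(G)\le\kappa(G)\le p(G).$$

### 5.1 How Much Can Users Share?

Say that a prior has *common share* $\gamma$ if it can be written as $\boldsymbol w=\sqrt\gamma\,\xi\mathbf 1+\boldsymbol w'$, with $\xi$ standard normal and independent of the Gaussian vector $\boldsymbol w'$.

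**THEOREM 2.** *The supremum of the common share over calibrated social priors on $G$ is $1/p_f(G)$. If $G$ is connected, the correlations of all pairs of friends can be brought arbitrarily close to 1 simultaneously if and only if $p_f(G)=1$.*

PROOF. Share $\gamma$ is possible exactly when $\Sigma\succeq\gamma\mathbf 1\mathbf 1^\top$, that is, when $\gamma\,\mathbf 1^\top Q\mathbf 1\le1$. By Eq. 5, this means $\gamma\le1/(n-x(E))$. Corollary 1 now gives the first claim.

By the same corollary, the friend correlations can all approach 1 exactly when some $x\in P_2(G)$ has $\Sigma(x)_{ij}=1$ on every edge. For connected $G$, Theorem 1 makes this equivalent to $V$ being tight, that is, to $x(E)=n-1$. □

### 5.2 The Best Speed-up

Suppose that each weight is observed $N$ times with independent standard normal noise. If the weights are drawn from a prior with covariance $\Sigma$, the posterior mean has total expected squared error

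$$\mathcal R(\Sigma,N)=\sum_{k=1}^n\frac{\lambda_k}{1+N\lambda_k},\tag{7}$$

where the $\lambda_k$ are the eigenvalues of $\Sigma$. For any calibrated prior, a learner who ignores the network has error $n/(1+N)$. Let $\mathcal R^*(N)$ be the infimum of Eq. 7 over calibrated social priors. This is the most favorable case for using the network.

**THEOREM 3.** *For every graph $G$ and every $N\ge1$,*

$$\frac{p_f(G)}{1+N}\ \le\ \mathcal R^*(N)\ \le\ \frac{\kappa(G)}N,\qquad\text{and}\qquad\lim_{N\to\infty}N\,\mathcal R^*(N)=\kappa(G).$$

PROOF. For a calibrated prior, let $D=\operatorname{diag}(d)$ and $M=\Sigma^{1/2}D\Sigma^{1/2}$. Since $0\preceq D\preceq Q$, the eigenvalues $\mu_k$ of $M$ lie in $[0,1]$. Since $D\preceq I$ by Eq. 5, we have $M\preceq\Sigma$. So $\mu_k\le\lambda_k$ when both lists are sorted, and

$$\mathcal R(\Sigma,N)\ \ge\ \sum_k\frac{\mu_k}{1+N\mu_k}\ \ge\ \frac{\operatorname{tr}(D\Sigma)}{1+N}.\tag{8}$$

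As $\operatorname{tr}(D\Sigma)=n-x(E)\ge p_f(G)$, the lower bound follows.

Next, let $f_N(x)=N\mathcal R(\Sigma(x),N)$. This function is continuous on $P_2(G)$, and by Corollary 1 its minimum is $N\mathcal R^*(N)$. As $N$ grows, $f_N(x)$ increases to the rank of $\Sigma(x)$, which is the number of blocks of $x$. Hence $N\mathcal R^*(N)$ is nondecreasing and at most $\kappa(G)$.

Choose minimizers $x_N$, and a subsequence converging to some $x\in P_2(G)$. For fixed $N_0$ and $N\ge N_0$, we have $f_N(x_N)\ge f_{N_0}(x_N)$, and the latter tends to $f_{N_0}(x)$ along the subsequence. Letting $N_0\to\infty$ shows that $\lim N\mathcal R^*(N)$ is at least the number of blocks of $x$, which is at least $\kappa(G)$. □

Thus, for small target errors, the best calibrated prior reduces the required data by a factor tending to $n/\kappa(G)$.

The lower bound survives approximate calibration, provided that the tolerance is measured against the differences between friends. Some such proviso is needed. On any connected graph, taking $\phi_i^2=n$ and $\sigma_{ij}\to0$ makes all weights nearly identical, with variances near 1.

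**COROLLARY 2.** *Let a social prior have covariance $\Sigma$ and variances $v_i\ge1$. Suppose that $|v_i-v_j|\le\theta\operatorname{Var}(w_i-w_j)$ on every edge, where $0\le\theta<1$. Then*

$$\mathcal R(\Sigma,N)\ \ge\ \frac{p_f(G)-\theta n}{(1-\theta)(1+N)}.$$

PROOF. Let the precision be $L_c+D$, and put $y_{ij}=c_{ij}\operatorname{Var}(w_i-w_j)$. Add a root to $G$, joined to each $i$ with conductance $d_i$. Then $\operatorname{Var}(w_i-w_j)$ is the effective resistance between $i$ and $j$. By Kirchhoff's formula [11], $y_e$ is the probability that $e$ belongs to the weighted random spanning tree of this network. Hence $y\in P(G)$.

The diagonal of $(L_c+D)\Sigma=I$ gives

$$1=d_iv_i+\tfrac12\sum_jc_{ij}\big(\operatorname{Var}(w_i-w_j)+v_i-v_j\big)\ \ge\ d_iv_i+\tfrac12(1-\theta)\,y(\delta(i)).$$

So $D\preceq I$ and $(1-\theta)y\in P_2(G)$. Eq. 8 therefore still holds, and

$$\operatorname{tr}(D\Sigma)=n-y(E)\ \ge\ n-\frac{n-p_f(G)}{1-\theta}=\frac{p_f(G)-\theta n}{1-\theta}.\qquad\square$$

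### 5.3 A Common Link Variance

We can now settle the status of Eq. 2.

**THEOREM 4.** *Let $G$ have maximum degree $\Delta\ge3$, and put $\sigma_*^2=\Delta(\Delta-2)/(\Delta-1)$. For every $\sigma^2\ge\sigma_*^2$, there is a calibrated social prior with all link variances equal to $\sigma^2$. There is one for some $\sigma^2<\sigma_*^2$ if and only if every vertex of degree $\Delta$ lies on a cycle.*

PROOF. By Lemma 1, the only candidate is the matrix in $\mathcal C(G)$ with all couplings equal to $c=1/\sigma^2$. It is a social prior exactly when $x(\delta(i))\le2$ for all $i$.

Define $\rho_0\in(0,1)$ by $c=\rho_0/(1-\rho_0^2)$. For an edge $ij$, Eq. 3 with $S=\{i,j\}$ gives $\rho_{ij}/(1-\rho_{ij}^2)\ge c$. Equality holds exactly when no other path joins $i$ and $j$. Hence $\rho_{ij}\ge\rho_0$ and

$$x_{ij}\le2c(1-\rho_0)=\frac{2\rho_0}{1+\rho_0},$$

with equality exactly on bridges. The right side is strictly increasing in $c$, and it equals $2/\Delta$ at $\sigma^2=\sigma_*^2$. This proves the first claim.

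If a vertex of degree $\Delta$ lies on no cycle, all its edges are bridges, and its total load exceeds 2 whenever $\sigma^2<\sigma_*^2$. Otherwise, every vertex has total load less than 2 at $\sigma_*^2$. By continuity, this remains true for slightly smaller $\sigma^2$. □

## 6. EXAMPLES

WELL-CONNECTED REGULAR GRAPHS. Let $G$ be $\Delta$-regular and $\Delta$-edge-connected. Every nonempty proper subset $S$ spans at most $\Delta(|S|-1)/2$ edges. Hence the constant load $2(n-1)/(\Delta n)$ lies in $P_2(G)$, and $p_f=\kappa=1$. The best speed-up is the full factor $n$, however large the degree.

TAXONOMIES. If $G$ is a tree, $P_2(G)$ is defined by $0\le x_e\le1$ and the degree constraints. The incidence matrix of a bipartite graph is totally unimodular, so this polytope has integer vertices. Thus $p_f=\kappa=p$, and the best speed-up is the average number of users per path in a smallest path cover. Binned features are the case $p=1$.

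USERS AND CATEGORIES. If deleting a set $S$ leaves $q$ components, every $x\in P_2(G)$ has $x(E)\le(n-|S|-q)+2|S|$. Hence $p_f\ge q-|S|$. For the complete bipartite graph on $a$ categories and $b>a$ users, this gives $p_f\ge b-a$. One path on $2a+1$ vertices, together with singletons, attains the bound. The best speed-up is therefore exactly $(b+a)/(b-a)$, which is close to 1 when users greatly outnumber categories.

USERS WITH ONE FRIEND. A user with one friend carries load at most 1, and so contributes at least $1/2$ to $n-x(E)=\sum_i\big(1-\frac12x(\delta(i))\big)$. If a fraction $\epsilon$ of the users are of this kind, the speed-up is at most $2/\epsilon$, whatever the rest of the network looks like.

## 7. CONCLUSIONS

Measured by their loads, the correlation structures of social priors form the forest polytope of the network. Equal variances cost exactly a budget of two units of load per user. This turns the largest common share of variance into a linear program, and the best asymptotic speed-up into a partition problem. A high degree is not in itself an obstacle. The obstacle is a shortage of ways to cover the network by paths.

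Our results concern Gaussian links, and the speed-up is computed for Gaussian observations under a correctly specified prior. Two questions remain open: the complexity of computing $\kappa(G)$, and the largest correlation that all pairs of friends can have simultaneously when $p_f(G)>1$.
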